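# Sharp Worst-Case Sampling Rates for Moving Horizon Estimation of Smooth Systems on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how rarely the output of a detectable nonlinear system may be measured, in the worst case, when the sampling times are fixed in advance. We consider continuously differentiable discrete-time systems on compact invariant sets whose undisturbed dynamics are exponentially incrementally input/output-to-state stable (i-IOSS). They are grouped into classes by two numbers: an entropy bound $E$, and the fraction $\gamma$ of measured time instants that the usual Lyapunov argument requires. The infimal average rate at which a single schedule permits robustly globally exponentially stable (RGES) estimation for a whole class is shown to be the solution $\rho\in[0,\gamma]$ of
$$H(\rho)-\gamma H(\rho/\gamma)=\min\{E,H(\gamma)\},$$
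where $H$ is the binary entropy function. If the schedule may depend on the system, the worst-case rate is the convex envelope of this solution with respect to $\gamma$. Above these rates, we construct schedules under which sample-based moving horizon estimation (MHE) is RGES for a suitable discount factor and horizon. Below them, there are smooth systems for which no estimator is RGES. In particular, one schedule of arbitrarily small rate serves all systems of the above type that have zero entropy.

## I. INTRODUCTION

Moving horizon estimation (MHE) recovers the state of a system by repeatedly fitting a model trajectory to a window of recent data. If the output is measured at every step, exponential incremental input/output-to-state stability (i-IOSS) and a long enough horizon make the estimation error robustly stable [4], [5].

Often, however, each measurement is costly, as when it requires a blood sample. Krauss, Lopez and Müller [1] designed an MHE scheme for this situation. They proved robust global exponential stability (RGES) under a sample-based form of i-IOSS introduced in [2]. For linear systems, they reduced this assumption to rank conditions, which can be met using [3]. For nonlinear systems, they point out that it can be hard to verify. This leaves a basic question open. If a nonlinear system is detectable from all of its outputs, how many of them are needed, and when should they be taken?

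For linear systems, the effect of missing samples is governed by resonances between eigenvalues [3], [6], [7]. For nonlinear systems, observability is known to survive fast sampling under suitable hypotheses [8], and it holds for generic sensors [9]. Recent work studies the noise sensitivity of reconstruction from finitely many samples [10], [11]. For a given sensor that provides only detectability, the standard tool is a rate condition from networked control [12], [13]. If an error measure shrinks by a factor $\lambda$ at measured steps and grows by at most $L$ at the others, it suffices to measure a fraction of the steps larger than $\gamma=\ln L/\ln(L/\lambda)$. A separate line of work relates entropy to the *bit* rate needed for estimation [14]–[16]. There the encoder is a design variable. Here the sensor is given, the samples are real vectors, and only their timing can be chosen.

We show that entropy also determines the worst-case *sampling* rate. For $C^1$ systems on compact invariant sets with exponentially i-IOSS undisturbed dynamics, the contributions are the following. We first reduce RGES of sample-based MHE to a property of nearby trajectories (Section III). We then construct a schedule that works for all systems with entropy at most $E$ and threshold $\gamma$, and periodic schedules that exploit knowledge of the system (Section IV). Every rate above $E/\ln(1/\gamma)$ is sufficient, so systems of zero entropy can be sampled arbitrarily rarely. Next, we prove that the rates of both constructions are optimal for the class, whatever estimator is used (Section V). Finally, an example shows that regular sampling and periodic bursts can fail where these schedules succeed (Section VI).

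Several ideas are borrowed. The MHE stability argument follows [4] and [1]. The nested permutations in Theorem 1 follow Grillenberger's construction of strictly ergodic systems [17], and Lemma 5 is a type covering argument as in [18]. That a sequence of positive entropy cannot be matched by a system of zero entropy is the idea behind Furstenberg's disjointness [19]. Prediction of zero-entropy processes from a subset of their past is studied in [20].

## II. PRELIMINARIES AND SETUP

We write $\mathbb I_{\ge0}$ for the nonnegative integers and $\mathbb I_{[a,b)}$ for the integers in $[a,b)$. The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$. For a set $S$, $|S|$ is its cardinality and $\mathbf 1_S$ its indicator function. Let $H(\rho)=-\rho\ln\rho-(1-\rho)\ln(1-\rho)$. We use the standard estimates [18]
$$\frac{e^{TH(k/T)}}{T+1}\le\binom Tk\le e^{TH(k/T)}.\tag{1}$$

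Consider the system
$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t),\tag{2}$$
with state $x_t\in\mathbb X\subset\mathbb R^n$, known input $u_t\in\mathbb U$, and output $y_t\in\mathbb R^p$. The disturbance $w_t\in\mathbb W$ collects process and measurement noise. Input sequences belong to a set $\mathcal U\subseteq\mathbb U^\infty$ that is mapped into itself by the left shift. The choice $\mathcal U=\mathbb U^\infty$ is allowed.

**Assumption 1 (Regularity).** The sets $\mathbb X,\mathbb U,\mathbb W$ are compact subsets of Euclidean spaces, $0\in\mathbb W$, and $f(\mathbb X\times\mathbb U\times\mathbb W)\subseteq\mathbb X$. The maps $f$ and $h$ are $C^1$ on a neighborhood of $\mathbb X\times\mathbb U\times\mathbb W$.

In particular, $f$ and $h$ are Lipschitz on $\mathbb X\times\mathbb U\times\mathbb W$. A *pair* consists of two trajectories that start at the same time from arbitrary states in $\mathbb X$ and have the same input from $\mathcal U$. We write $\Delta x_t=x_t-\tilde x_t$ and $\Delta y_t=y_t-\tilde y_t$. Trajectories and pairs without disturbances are called *nominal*.

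**Assumption 2 (Detectability with all measurements).** There are a function $V:\mathcal U\times\mathbb X\times\mathbb X\to\mathbb R$ and constants $c,c_V>0$ and $0<\lambda<1<L$ such that, along every nominal pair, $V_t:=V((u_j)_{j\ge t},x_t,\tilde x_t)$ satisfies $\|\Delta x_t\|\le V_t\le c_V\|\Delta x_t\|$ and
$$V_{t+1}\le\lambda V_t+c\|\Delta y_t\|,\qquad V_{t+1}\le LV_t.\tag{3}$$

**Remark 1.** Assumption 2 is equivalent to exponential i-IOSS of the nominal system, that is, to a bound
$$\|\Delta x_t\|\le c'\lambda^t\|\Delta x_0\|+c'\sum_{j<t}\lambda^{t-j-1}\|\Delta y_j\|.$$
One direction follows by iterating (3). For the other, take
$$V=\sup_{t\ge0}\lambda^{-t}\Big(\|\Delta x_t\|-c'\sum_{j<t}\lambda^{t-j-1}\|\Delta y_j\|\Big),$$
compare [5]. This gives $c=c_V=c'$, and the second inequality in (3) holds because $f$ is Lipschitz.

Throughout, we set
$$\Lambda=\ln(L/\lambda),\qquad\gamma=(\ln L)/\Lambda\in(0,1),$$
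so that
$$\lambda^{k}L^{T-k}=e^{\Lambda(\gamma T-k)}.\tag{4}$$

Along a nominal trajectory, let $A_t=\partial_xf(x_t,u_t,0)$ and $C_t=\partial_xh(x_t,u_t,0)$.

**Definition 1 (Entropy).** Let $\mathcal N(T,\varepsilon)$ be the least size of a collection of matrix sequences $(\hat A_t,\hat C_t)_{0\le t<T}$ such that, for every nominal trajectory, one member satisfies $\|A_t-\hat A_t\|\le\varepsilon$ and $\|C_t-\hat C_t\|\le\varepsilon$ for all $t<T$. The entropy of (2) is
$$\sup_{\varepsilon>0}\ \limsup_{T\to\infty}\frac1T\ln\mathcal N(T,\varepsilon).$$
For $E\in[0,\infty]$ and $\gamma\in(0,1)$, the class $\mathcal C(E,\gamma)$ consists of all systems, of any dimension, that satisfy Assumptions 1 and 2 with this value of $\gamma$ and have entropy at most $E$.

Since $L$ can always be enlarged, the class grows with $\gamma$. If $\mathcal U$ is closed in the product topology, the entropy is at most the topological entropy of the nominal dynamics on $\mathcal U\times\mathbb X$, because the Jacobians are continuous functions on that space. For example, it vanishes for the exact discretization of an autonomous planar flow. It may be infinite if unrestricted inputs affect the Jacobians. The systems used for our lower bounds have no inputs and have *topological* entropy at most $E$, so both notions of entropy lead to the same rates.

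**Definition 2 (Schedules and $K$-detectability).** A schedule is a set $K\subseteq\mathbb I_{\ge0}$ of sampling times. Its upper and lower rates are the upper and lower limits of $|K\cap\mathbb I_{[0,t)}|/t$. System (2) is $K$-detectable if there are $C\geq1$ and $\eta_0\in(0,1)$ such that, for all $t\ge s\ge0$, every pair starting at time $s$ satisfies
$$\|\Delta x_t\|^2\le C\Big(\eta_0^{t-s}\|\Delta x_s\|^2+\sum_{j=s}^{t-1}\eta_0^{t-j-1}\big(\|w_j\|^2+\|\tilde w_j\|^2+\mathbf 1_K(j)\|\Delta y_j\|^2\big)\Big).\tag{5}$$

This is the sample-based exponential i-IOSS bound of [1], required from every initial time, with $\|w_j\|^2+\|\tilde w_j\|^2$ in place of $\|w_j-\tilde w_j\|^2$. The latter form is recovered for small disturbances in Remark 2.

An *estimator* is any rule that computes $\hat x_t$ from a prior $\hat x_0$, the input, and the samples $y_j$ with $j\in K$ and $j<t$. Its error is $e_t=x_t-\hat x_t$.

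**Definition 3 (RGES).** An estimator is RGES if there are $C>0$ and $\mu\in(0,1)$ such that
$$\|e_t\|\le C\Big(\mu^t\|e_0\|+\sum_{j=0}^{t-1}\mu^{t-j-1}\|w_j\|\Big)$$
for all $t\geq 0$, all $x_0,\hat x_0\in\mathbb X$, all inputs in $\mathcal U$, and all disturbances.

## III. SAMPLE-BASED MHE

We use the scheme of [1]. Fix weights $P,Q,R\succ0$, a discount factor $\eta\in(0,1)$, and horizons $M_t$ with $\min\{t,M\}\le M_t\le t$. At time $t\geq1$, put $s=t-M_t$ and minimize
$$J=2\eta^{M_t}\|\hat x_{s|t}-\hat x_s\|_P^2+\sum_{j=s}^{t-1}\eta^{t-j-1}\big(2\|\hat w_{j|t}\|_Q^2+\mathbf 1_K(j)\|\hat y_{j|t}-y_j\|_R^2\big)\tag{6}$$
over all trajectories $(\hat x_{\cdot|t},\hat w_{\cdot|t},\hat y_{\cdot|t})$ of (2) with the given input. Here $\|v\|_P^2=v^\top Pv$. A minimizer exists by compactness, and its final state is the estimate $\hat x_t$. The horizons of [1], for which the problem has to be solved only when a new sample arrives, are of this form.

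**Proposition 1 (cf. [1], [4]).** Let Assumption 1 hold and let (2) be $K$-detectable. For all $P,Q,R\succ0$, all $\eta\in[\eta_0,1)$ and all sufficiently large $M$, the estimator (6) is RGES.

*Proof.* Apply (5) to the true and the optimal trajectory, and use
$$\|\hat x_{s|t}-x_s\|^2\le2\|\hat x_{s|t}-\hat x_s\|^2+2\|e_s\|^2.$$
All terms that involve the optimal trajectory are then bounded by a constant times the optimal cost. That cost is at most the cost of the true trajectory, whose output residuals vanish. Hence
$$\|e_t\|^2\le C_1\Big(\eta^{M_t}\|e_s\|^2+\sum_{j=s}^{t-1}\eta^{t-j-1}\|w_j\|^2\Big),$$
with $C_1\ge1$ independent of $M$.

Fix $\mu\in(\eta,1)$ and let $M$ satisfy $C_1\eta^M\le\mu^M$. Either $s=0$, or $M_t\ge M$ and thus $C_1\eta^{M_t}\le\mu^{M_t}$. Induction on $t$ gives
$$\|e_t\|^2\le C_1\Big(\mu^t\|e_0\|^2+\sum_{j<t}\mu^{t-j-1}\|w_j\|^2\Big).$$
Taking square roots proves the claim. ∎

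### A. Reduction to nearby trajectories

The next lemma shows that it suffices to design a schedule for nominal pairs that are close to each other. Global behavior is restored by bursts of consecutive samples, which may be arbitrarily rare. Write
$$Y_K(s,t)=\sum_{j\in K\cap\mathbb I_{[s,t)}}\|\Delta y_j\|.$$

**Definition 4 (Local contraction).** A schedule $K_0$ is locally contracting if there are an integer $T_1\ge1$ and constants $r,C_0>0$ and $\vartheta\in(0,1)$ such that every nominal pair satisfies
$$V_{s+T_1}\le\vartheta V_s+C_0Y_{K_0}(s,s+T_1)\tag{7}$$
whenever $s$ is a multiple of $T_1$ and $V_s\le r$.

**Lemma 1.** Let Assumptions 1 and 2 hold and let $K_0$ be locally contracting. There is an integer $B$ with the following property. If $K\supseteq K_0$ and, for some $T_b$, every interval $\mathbb I_{[s,s+T_b)}$ with $s\geq0$ contains $B$ consecutive integers that belong to $K$, then (2) is $K$-detectable.

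*Proof.* Let $\bar V=\sup V<\infty$ and choose $B$ with $\lambda^BL^{T_1}\bar V\le r/2$. Given $K$ and $T_b$, put $T_2=T_b+T_1$. Choose $k\geq1$ with $c_VL^{T_2}\vartheta^k\le1/4$, and set
$$T_*=T_2+kT_1,\qquad Y_0=\min\Big\{\frac{r}{2cL^{T_1}},\frac{(1-\vartheta)r}{C_0}\Big\}.$$

Consider a nominal pair starting at any time $s$, and let $Y=Y_K(s,s+T_*)$. If $Y>Y_0$, then $V_{s+T_*}\le\bar VY/Y_0$.

Suppose that $Y\le Y_0$. There is a burst $\mathbb I_{[a'-B,a')}\subseteq K$ with $s+B\le a'\le s+T_b$. Let $a\le s+T_2$ be the first multiple of $T_1$ with $a\ge a'$. By (3),
$$V_a\le L^{T_1}(\lambda^B\bar V+cY)\le r.$$
Since $\vartheta r+C_0Y\le r$, inequality (7) can be applied $k$ times in succession. This gives $V_{a+kT_1}\le\vartheta^kV_a+C_0Y$. The remaining $T_2$ steps contribute a factor of at most $L$ each, so
$$V_{s+T_*}\le L^{T_2}(\vartheta^kV_s+C_0Y).$$
In both cases we obtain, with $C_2$ independent of $s$ and of the pair,
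$$\|\Delta x_{s+T_*}\|\le\tfrac14\|\Delta x_s\|+C_2Y_K(s,s+T_*).\tag{8}$$

Now take a disturbed pair and put $\zeta_j=\|w_j\|+\|\tilde w_j\|+\mathbf 1_K(j)\|\Delta y_j\|$. Over at most $T_*$ steps, the states and outputs of a trajectory differ from those of the nominal trajectory with the same initial state by at most a constant times the sum of the disturbance norms. Hence, for some $C_3$,
$$\|\Delta x_{s+T_*}\|\le\tfrac12\|\Delta x_s\|+C_3\sum_{j=s}^{s+T_*-1}\zeta_j.\tag{9}$$
Iterate (9), and use Lipschitz continuity on the last incomplete window. With $\eta_0=2^{-1/T_*}$, this yields
$$\|\Delta x_t\|\le C_4\Big(\eta_0^{t-s}\|\Delta x_s\|+\sum_{j=s}^{t-1}\eta_0^{t-j-1}\zeta_j\Big).$$
The Cauchy–Schwarz inequality gives (5). ∎

**Remark 2.** If the disturbances are restricted to a sufficiently small ball, the lemma also gives (5) with $\|w_j-\tilde w_j\|^2$, as in [1]. Indeed, over $T_*$ steps, consider the difference between the disturbed and the nominal states and outputs as a function of the initial state. As the disturbance bound tends to zero, this function tends to zero in $C^1$ near $\mathbb X$, uniformly in the input. So does its Lipschitz constant on $\mathbb X$. Thus (8) holds with factor $1/2$ for pairs that share a small disturbance. Comparing with such pairs gives (9) with $\|w_j-\tilde w_j\|$ in place of $\|w_j\|+\|\tilde w_j\|$.

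## IV. ACHIEVABLE SAMPLING RATES

For $0\le\rho\le\beta\le1$, define the continuous function
$$I(\rho,\beta)=H(\rho)-\beta H(\rho/\beta),\qquad I(0,0)=0.$$
For $0<\rho<\beta$, differentiation gives
$$\partial_\rho I=\ln\frac{1-\rho}{\beta-\rho}\ge\ln\frac1\beta,\qquad\partial_\beta I=\ln\Big(1-\frac\rho\beta\Big).\tag{10}$$
Thus $I$ is convex and nonincreasing in $\beta$, with $I(\rho,1)=0$. For $0<\beta<1$, it increases strictly in $\rho$ from $0$ to $H(\beta)$.

**Definition 5 (Critical rates).** For $0<\beta<1$, the *model-free rate* $\rho_{\rm f}(E,\beta)$ is the unique $\rho\in[0,\beta]$ with
$$I(\rho,\beta)=\min\{E,H(\beta)\}.$$
Set $\rho_{\rm f}(E,0)=0$ and $\rho_{\rm f}(E,1)=1$. The *model-based rate* is the convex envelope
$$\rho_{\rm m}(E,\beta)=\inf\Big\{\sum_i\alpha_i\rho_{\rm f}(E,\beta_i):\ \sum_i\alpha_i\beta_i=\beta\Big\},$$
where the infimum runs over finite convex combinations of points $\beta_i\in[0,1]$.

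The function $\rho_{\rm m}(E,\cdot)$ is convex, nonnegative and zero at $0$. It is therefore nondecreasing, and it is continuous on $(0,1)$. By (10),
$$\rho_{\rm m}(E,\gamma)\le\rho_{\rm f}(E,\gamma)\le\min\Big\{\gamma,\frac{E}{\ln(1/\gamma)}\Big\}.\tag{11}$$

### A. Counting blind sets

Informally, call a time *blind* for a pair if $\Delta y_t$ is negligible. By (3), the pair contracts at every blind time, whether or not a sample is taken. A pair escapes detection only if all sampling times are blind. We therefore look for schedules that can be blind throughout only if many other times are blind as well. The following lemma makes this possible by bounding the number of sets of blind times.

**Lemma 2.** Consider a system in $\mathcal C(E,\gamma)$ and let $\delta>0$. There are an integer $N$ and $\kappa>0$ such that the following holds for every sufficiently large multiple $T$ of $N$. There are $r_T>0$ and a family $\mathcal F_T$ of subsets of $\mathbb I_{[0,T)}$ with $|\mathcal F_T|\le e^{(E+\delta)T}$ such that every nominal pair with $V_0\le r_T$ admits an $S\in\mathcal F_T$ satisfying
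$$V_T\le e^{\delta T}\lambda^{|S|}L^{T-|S|}V_0,\tag{12}$$
$$V_T\le\kappa^{-1}L^T\|\Delta y_j\|\quad\text{for all }j\in\mathbb I_{[0,T)}\setminus S.\tag{13}$$

*Proof. Choice of constants.* Choose $N$ with $n\ln(2pN+1)\le\delta N/2$ and $\ln2\le\delta N$, and put
$$\kappa=\frac{\lambda^N}{cNL^N(2\sqrt p+1)}.$$
The Jacobians are bounded. Hence there is $\varepsilon>0$ such that two products of at most $N$ matrices differ by at most $\kappa$ whenever corresponding factors lie within $\varepsilon$ of a common Jacobian.

By the mean value theorem in integral form and uniform continuity of the Jacobians, there is $r'>0$ such that $\|\Delta x_t\|\le r'$ implies
$$\Delta x_{t+1}=\bar A_t\Delta x_t,\qquad\Delta y_t=\bar C_t\Delta x_t,$$
where $\bar A_t,\bar C_t$ lie within $\varepsilon$ of the Jacobians $A_t,C_t$ of the first trajectory. Set $r_T=r'L^{-T}$, so that this representation is valid for all $t<T$.

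Let $T$ be so large that $\mathcal N(T,\varepsilon)\le e^{(E+\delta/2)T}$, and fix a minimal collection as in Definition 1.

*The family.* Cut $\mathbb I_{[0,T)}$ into segments $\mathbb I_{[a,a+N)}$. For a member of the collection and a time $j$ in the segment starting at $a$, let
$$O_j=\hat C_j\hat A_{j-1}\cdots\hat A_a.$$
Choose one vector $v_a\in\mathbb R^n$ for each segment. Let $S$ be the set of times $j$ for which all components of $O_jv_a$ lie in $[-2\kappa,2\kappa]$. The family $\mathcal F_T$ consists of all sets obtained in this way.

For a fixed member of the collection, the part of $S$ in one segment is determined by which of $2pN$ fixed affine inequalities $v_a$ satisfies. By the standard bound for hyperplane arrangements in $\mathbb R^n$, there are at most $\sum_{i\le n}\binom{2pN}{i}\le(2pN+1)^n$ possibilities. Therefore
$$|\mathcal F_T|\le\mathcal N(T,\varepsilon)(2pN+1)^{nT/N}\le e^{(E+\delta)T}.$$

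*The estimates.* Given a pair, choose a member of the collection that approximates the Jacobians of its first trajectory. Take $v_a=\Delta x_a/V_a$, or $v_a=0$ if $V_a=0$, and let $S$ be the resulting set. Since $\|v_a\|\le1$, the choice of $\varepsilon$ gives
$$\|\Delta y_j-V_aO_jv_a\|\le\kappa V_a,\qquad j\in\mathbb I_{[a,a+N)}.$$
If $j\notin S$, then $\|\Delta y_j\|\ge\kappa V_a\ge\kappa L^{-T}V_T$, which is (13).

If $j\in S$, then $\|\Delta y_j\|\le(2\sqrt p+1)\kappa V_a$. Use the first inequality of (3) at times in $S$ and the second at all other times. For a segment containing $k$ elements of $S$, this gives
$$V_{a+N}\le\big(\lambda^kL^{N-k}+cNL^N(2\sqrt p+1)\kappa\big)V_a\le2\lambda^kL^{N-k}V_a.$$
Multiplying over all segments and using $2^{T/N}\le e^{\delta T}$ proves (12). ∎

Fix $\delta$, $T$ and $\mathcal F_T$ as in Lemma 2. A *pattern* is a subset $G\subseteq\mathbb I_{[0,T)}$, which we identify with a binary word of length $T$.

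**Definition 6 (Forcing patterns).** A pattern $G$ is $\beta$-forcing if every $S\in\mathcal F_T$ with $G\subseteq S$ has $|S|\ge\beta T$.

Every pattern with at least $\beta T$ elements is $\beta$-forcing. In particular, every pattern is $0$-forcing. A pattern that is not $\beta$-forcing lies in a member of $\mathcal F_T$ with fewer than $\beta T$ elements. By (1) and the monotonicity of $I$ in $\beta$, the number of such patterns with $k\le\beta T$ elements is at most
$$\exp\big(T[E+\delta+H(k/T)-I(k/T,\beta)]\big).\tag{14}$$

**Lemma 3.** Let $m\geq1$ and $\bar\beta>\gamma+\delta/\Lambda$. Suppose that on each interval $\mathbb I_{[imT,(i+1)mT)}$, $i\geq0$, the schedule $K_0$ is a concatenation of $m$ patterns that are $\beta_1$-, …, $\beta_m$-forcing, where the numbers $\beta_l\in[0,1]$ have mean at least $\bar\beta$. Then $K_0$ is locally contracting.

*Proof.* Let $G$ be $\beta$-forcing, let $V_0\le r_T$, and take $S$ from Lemma 2. If $G\subseteq S$, use (12) and (4). Otherwise use (13) at a time in $G\setminus S$. In both cases,
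$$V_T\le e^{(\delta+\Lambda(\gamma-\beta))T}V_0+\kappa^{-1}L^T\sum_{j\in G}\|\Delta y_j\|.$$
By shift invariance of $\mathcal U$, this estimate applies from any starting time. If $V_{imT}\le r_TL^{-mT}$, it applies to each of the $m$ patterns in turn. We obtain (7) with $T_1=mT$ and $\vartheta=e^{(\delta+\Lambda(\gamma-\bar\beta))mT}<1$. ∎

### B. One schedule for the whole class

**Theorem 1 (Model-free sampling).** Let $E\in[0,\infty]$, $\gamma\in(0,1)$ and $\rho>\rho_{\rm f}(E,\gamma)$. There is a schedule $K$ with bounded gaps and upper rate less than $\rho$, depending only on $(E,\gamma,\rho)$, such that every system in $\mathcal C(E,\gamma)$ is $K$-detectable. For each such system, the MHE scheme (6) is RGES when $\eta$ and $M$ are chosen as in Proposition 1.

*Proof.* If $E\ge H(\gamma)$, then $\rho>\gamma$. By (3) and (4), a periodic schedule $K_0$ with rate $\rho_1\in(\gamma,\min\{\rho,1\})$ is locally contracting for every system in the class, and we proceed directly to Step 3.

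Suppose that $E<H(\gamma)$. Choose a rational $\rho_1$ with $\rho_{\rm f}(E,\gamma)<\rho_1<\min\{\rho,\gamma\}$. Then $I(\rho_1,\gamma)>E$, so there are $\beta\in(\gamma,1)$ and $\delta_0>0$ with
$$I(\rho_1,\beta)\ge E+3\delta_0.\tag{15}$$

*Step 1: Construction of $K_0$.* Choose an integer $\ell_0\ge3$ such that $\rho_1\ell_0$ is an integer and $\ln(\ell_0+1)+2\le\delta_0\ell_0$. Let $\mathcal W_0$ be the set of binary words of length $\ell_0$ with exactly $\rho_1\ell_0$ ones. Let $\mathcal W_{j+1}$ be the set of all concatenations that use every word of $\mathcal W_j$ exactly once.

Write $\nu_j=|\mathcal W_j|$, and let $\ell_j$ be the length of the words in $\mathcal W_j$. Then $\nu_0\ge3$, $\nu_{j+1}=\nu_j!$ and $\ell_{j+1}=\nu_j\ell_j$. The inequality $\nu!\ge(\nu/e)^\nu$ gives
$$\frac{\ln\nu_{j+1}}{\ell_{j+1}}\ge\frac{\ln\nu_j}{\ell_j}-\frac1{\ell_j}.$$
Since $\sum_j1/\ell_j\le2/\ell_0$, it follows from (1) that
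$$\nu_j\ge e^{(H(\rho_1)-\delta_0)\ell_j}\quad\text{for all }j.\tag{16}$$

Choose a word from each $\mathcal W_j$ so that each is a prefix of the next. Let $K_0$ be the set of positions of the ones in the resulting infinite word. For every $j$, this word is a concatenation of words from $\mathcal W_j$. In particular, $K_0$ has bounded gaps and rate $\rho_1$.

*Step 2: Local contraction.* Take any system in $\mathcal C(E,\gamma)$. Apply Lemma 2 with $\delta\le\delta_0$ and $\delta<\Lambda(\beta-\gamma)$. Since $\nu_j!$ divides $\ell_{j+2}$ and $\nu_j\to\infty$, the choice $T=\ell_j$ is admissible for all large $j$.

Each word of $\mathcal W_j$ has $\rho_1T$ ones. By (14)–(16), the fraction of these words that are not $\beta$-forcing is at most $e^{-\delta_0T}$. Each word of $\mathcal W_{j+1}$ contains every word of $\mathcal W_j$ exactly once. Lemma 3 therefore applies with
$$m=\nu_j,\qquad\bar\beta=\beta(1-e^{-\delta_0T}),$$
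because $\bar\beta>\gamma+\delta/\Lambda$ for large $j$. Thus $K_0$ is locally contracting.

*Step 3: Bursts.* Fix $0<\varepsilon<\min\{1,\rho-\rho_1\}$, put $d_B=\lceil B2^B/\varepsilon\rceil$, and define
$$K=K_0\cup\bigcup_{B\ge1}\{t\ge0:\ (t\bmod d_B)\ge d_B-B\}.$$
The added sets contain at most $\sum_BtB/d_B\le\varepsilon t$ times below $t$, so the upper rate of $K$ is less than $\rho$. Bursts of every length occur with bounded gaps. Lemma 1 and Proposition 1 complete the proof. ∎

**Corollary 1 (Zero entropy).** For every $\rho>0$, there is a schedule $K$ with bounded gaps and upper rate at most $\rho$ such that every system of zero entropy that satisfies Assumptions 1 and 2, with any constants, is $K$-detectable.

*Proof.* We have $\rho_{\rm f}(0,\gamma)=0$ for all $\gamma<1$. For $k\ge1$, Theorem 1 gives a schedule $K^{k}$ for $\mathcal C(0,k/(k+1))$ with upper rate less than $2^{-k}\rho$. After deleting finitely many samples, $|K^{k}\cap\mathbb I_{[0,t)}|\le2^{-k}\rho t$ holds for all $t$. By Lipschitz continuity, the deletion only changes the constant $C$ in (5). The union of the resulting schedules has the required properties. ∎

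**Corollary 2 (Continuous time).** Let $\dot x=F(x)$, $y=h(x)$ be $C^1$ near a compact forward invariant set $\mathbb X$, with topological entropy $E$ per unit time on $\mathbb X$. Let $V(x,\tilde x)$ satisfy $\|\Delta x\|\le V\le c_V\|\Delta x\|$. Suppose that, for some $a_-,a_+,c>0$, all pairs of solutions in $\mathbb X$ and all $t\geq0$,
$$V(t)\le e^{-a_-t}V(0)+c\int_0^t\|\Delta y(s)\|\,ds,\qquad V(t)\le e^{a_+t}V(0).$$
For every $\nu>E/\ln(1+a_-/a_+)$ and all sufficiently small $\tau>0$, the exact discretization with step $\tau$ is $K$-detectable for a schedule that takes on average at most $\nu$ samples per unit time.

*Proof.* Let $\varphi_s$ be the flow. As $s\to0$, the map $h\circ\varphi_s-h$ tends to zero in $C^1$ near $\mathbb X$. Hence
$$\int_0^\tau\|\Delta y(s)\|\,ds\le\tau\|\Delta y(0)\|+o(\tau)V(0),$$
uniformly over all pairs. Assumption 2 thus holds with $\lambda=e^{-a_-\tau}+o(\tau)$ and $L=e^{a_+\tau}$, so that $\gamma\to a_+/(a_-+a_+)$ as $\tau\to0$. The entropy of the discretization is at most $E\tau$. The claim follows from Theorem 1 and (11). ∎

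### C. Schedules that depend on the system

If the system is known, a suitable length $T$ can be fixed first. Patterns of different densities can then be alternated, which leads to the convex envelope.

**Theorem 2 (Model-based sampling).** For every system in $\mathcal C(E,\gamma)$ and every $\rho>\rho_{\rm m}(E,\gamma)$, there is a periodic schedule $K$ of rate less than $\rho$ for which the system is $K$-detectable. The MHE scheme (6) is then RGES when $\eta$ and $M$ are chosen as in Proposition 1.

*Proof.* By continuity of $\rho_{\rm m}(E,\cdot)$ at $\gamma$ and rational approximation of the weights, there are $\beta_1,\dots,\beta_m\in[0,1]$, not necessarily distinct, with
$$\bar\beta:=\frac1m\sum_i\beta_i>\gamma,\qquad\frac1m\sum_i\rho_{\rm f}(E,\beta_i)<\rho.$$
If $\rho_{\rm f}(E,\beta_i)=\beta_i$, put $\rho_i=\beta_i$. Otherwise choose $\rho_i\in(\rho_{\rm f}(E,\beta_i),\beta_i)$, so that $I(\rho_i,\beta_i)>E$. These choices can be made so that the mean of the $\rho_i$ is less than $\rho$.

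Choose $0<\delta<\Lambda(\bar\beta-\gamma)$ such that $I(\rho_i,\beta_i)>E+\delta$ whenever $\rho_i<\beta_i$, and apply Lemma 2. For large admissible $T$, there is a $\beta_i$-forcing pattern $G_i$ with $k_i=\lceil\rho_iT\rceil$ elements. This is immediate if $\rho_i=\beta_i$. Otherwise, by (1) and (14), the fraction of $k_i$-element patterns that fail is at most
$$(T+1)e^{(E+\delta-I(k_i/T,\beta_i))T},\tag{17}$$
which tends to zero.

Repeat the word $G_1\cdots G_m$ periodically. For large $T$, the resulting schedule has rate less than $\rho$, and it is locally contracting by Lemma 3. Add the bursts of Lemma 1 with a period so long that the rate stays below $\rho$. ∎

**Remark 3.** The family $\mathcal F_T$ need not be computed. By (17), patterns drawn once at random work with probability exponentially close to one. When they do, the guarantee holds for all initial states, admissible inputs and disturbances.

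**Remark 4.** Knowledge of the model can lower the rate. If $\gamma<1/e$, mixing $\beta=0$ with $\beta=1/e$ gives $\rho_{\rm m}(E,\gamma)\le e\gamma E$. By (10), the ratio $\rho_{\rm f}(E,\gamma)/E$ tends to $1/\ln(1/\gamma)>e\gamma$ as $E\to0$. Moreover, $\rho_{\rm f}(E,\gamma)=\gamma$ exactly when $E\ge H(\gamma)$, whereas $\rho_{\rm m}(E,\gamma)=\gamma$ exactly when $E\ge\ln2$. For the last statement, note that $E<\ln 2$ implies $\rho_{\rm f}(E,1/2)<1/2$, and mix $\beta=1/2$ with $0$ or $1$.

## V. OPTIMALITY OF THE RATES

We now construct smooth systems that can stay hidden from sparse schedules. Fix $E>0$ and $\gamma\in(0,1)$, and take any $0<\lambda<1<L$ with $\ln L/\ln(L/\lambda)=\gamma$. The critical rates are constant in $E$ for $E\ge\ln2$, so we may assume that $E$ is finite.

The building block is the scalar system
$$\xi_{t+1}=(1-b_t)\lambda\xi_t+b_t\tanh(L\xi_t)+w_t\tag{18}$$
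with output $b_t\xi_t$, where $b_t\in[0,1]$ and $|w_t|\le1-\max\{\lambda,\tanh L\}$. It leaves $[-1,1]$ invariant, and its slope at $\xi=0$ is $a_t=(1-b_t)\lambda+b_tL$.

**Lemma 4.** Let $w=0$ in (18).

(i) If $\limsup_{t}\frac1t\sum_{j<t}\ln a_j>0$, then the solution with $\xi_0=1$ does not tend to zero.

(ii) Let $b_t=b(z_t)$, where $b$ is continuous and $z_t$ evolves under a continuous map of a compact metric space. Then the dynamics of $(z,\xi)$ have the same topological entropy as those of $z$.

*Proof.* (i) The solution is positive. If it tends to zero, then $\xi_{t+1}/(a_t\xi_t)\to1$. Hence $\ln\xi_t=\sum_{j<t}\ln a_j+o(t)$, which contradicts $\xi_t\le1$.

(ii) By [21, Theorem 17], the entropy of an extension is at most the entropy of its factor plus the supremum of the entropies of the fibers. The fiber maps are increasing. At any one time, at most $2/\varepsilon$ pairs of neighboring points of a finite subset of a fiber can therefore be more than $\varepsilon$ apart. A $(T,\varepsilon)$-separated subset of a fiber thus has at most $1+2T/\varepsilon$ points, and the fiber entropies vanish. ∎

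For $\rho\in[0,1]$, define
$$g(\rho)=\min\{\beta\in[\rho,1]:I(\rho,\beta)\le E\}.$$
Either $g(\rho)=\rho$, or $\rho<g(\rho)<1$ and $I(\rho,g(\rho))=E$. In both cases,
$$\rho_{\rm f}(E,g(\rho))\le\rho.\tag{19}$$

**Lemma 5.** Let $\delta\in(0,1)$ and $N\ge2/\delta$. There is a family $\mathcal S$ of at most $(N+1)^3e^{(1-\delta/2)EN}$ subsets of $\mathbb I_{[0,N)}$ such that every $G\subseteq\mathbb I_{[0,N)}$ lies in some $S\in\mathcal S$ with $|S|\le(g(|G|/N)+\delta)N$.

*Proof.* Fix $k\in\{0,\dots,N\}$ and put
$$s_k=\big\lceil\big((1-\delta/2)g(k/N)+\delta/2\big)N\big\rceil.$$
Then $k\le s_k\le N$ and $s_k\le(g(k/N)+\delta)N$. Since $I(k/N,\cdot)$ is convex, nonincreasing and zero at $1$, we have $I(k/N,s_k/N)\le(1-\delta/2)E$.

By (1), a uniformly random set of size $s_k$ contains a given set of size $k$ with probability
$$\pi_k=\binom{s_k}{k}\Big/\binom Nk\ge\frac{e^{-(1-\delta/2)EN}}{N+1}.$$
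Draw $\lceil N/\pi_k\rceil\le(N+1)/\pi_k$ such sets independently. The probability that some set of size $k$ remains uncovered is at most $2^Ne^{-N}<1$. Take a successful choice for each $k$ and form the union. ∎

**Lemma 6.** Let $\delta\in(0,1)$. For every sufficiently large $N$, there is a $C^\infty$ system in $\mathcal C(E,\gamma)$, without inputs and with topological entropy at most $E$, that has the following properties.

(i) Its state is $(z,\xi)$, where $z$ evolves autonomously and $\xi$ obeys (18) with $b_t=b(z_t)$. Its output is $(z,b(z)\xi)$.

(ii) For every schedule $K$ and every $s\ge0$, there is a $z_0$ such that $b_t\in\{0,1\}$ for $t\ge s$, and $b_t=0$ for all $t\in K$ with $t\ge s$. Moreover, if $K$ has density $\rho_i$ in the block $\mathbb I_{[s+iN,s+(i+1)N)}$, then the fraction of times in this block with $b_t=0$ is at most $g(\rho_i)+\delta$.

*Proof. Construction.* Fix an integer $d>E/\ln L$, take $\mathcal S$ from Lemma 5, and put $q=2\lceil|\mathcal S|^{1/d}\rceil$. For large $N$,
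$$d\ln q\le d\ln4+3\ln(N+1)+(1-\delta/2)EN\le EN.$$
In particular, $\mu:=q^{1/N}<L$.

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $z=(k,\theta)\in\mathbb I_{[0,N)}\times\mathbb T^d$ evolve by
$$(k,\theta)\mapsto(k+1,\theta)\ \text{ for }k<N-1,\qquad(N-1,\theta)\mapsto(0,q\theta).$$
This map is onto and has topological entropy $(d\ln q)/N\le E$. By Lemma 4(ii), so does the full nominal system.

The $d$-fold products of the arcs $[2i/q,(2i+1)/q]$, $0\le i<q/2$, form at least $|\mathcal S|$ disjoint closed cubes. Multiplication by $q$ maps each cube onto $\mathbb T^d$. Assign a different cube to each $S\in\mathcal S$. Choose a smooth function $b$ with values in $[0,1]$ such that $b(k,\theta)=1-\mathbf 1_S(k)$ whenever $\theta$ lies in the cube of $S$. Embedding the state space in a Euclidean space and extending the maps smoothly gives Assumption 1.

*Assumption 2.* Let $\operatorname{dist}$ be the maximum metric on $\mathbb T^d$. Define $D=\mu^k\operatorname{dist}(\theta,\tilde\theta)$ if $k=\tilde k$, and $D=q$ otherwise. Then $D$ is bounded above and below by positive multiples of $\|\Delta z\|$. Moreover, $D_{t+1}\le\mu D_t$, and $|\Delta b|\le c_bD$ for some $c_b>0$. Along nominal pairs,
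$$|\Delta\xi_{t+1}|\le\big((1-b_t)\lambda+b_tL\big)|\Delta\xi_t|+2c_bD_t.$$
Put $V=|\Delta\xi|+c_DD$ with $c_D=2c_b/(L-\mu)$. Then
$$V_{t+1}\le\big((1-b_t)\lambda+b_tL\big)|\Delta\xi_t|+Lc_DD_t\le LV_t.$$
The middle expression is also at most $\lambda V_t+Lb_t|\Delta\xi_t|+Lc_DD_t$. We have $b|\Delta\xi|\le|b\xi-\tilde b\tilde\xi|+c_bD$, and $z$ is part of the output. The last two terms are therefore bounded by a constant times $\|\Delta y_t\|$. A positive multiple of $V$ satisfies Assumption 2.

*Property (ii).* For each block $i\geq0$, choose a set $S_i\in\mathcal S$ that covers the pattern of $K$ as in Lemma 5. Each cube is compact and is mapped onto $\mathbb T^d$. By the finite intersection property, there is a $\theta$ such that $q^i\theta$ lies in the cube of $S_i$ for every $i$. Since the map on $z$ is onto, we can choose $z_0$ with $z_s=(0,\theta)$. ∎

**Theorem 3 (Optimality).** Let $E>0$ and $\gamma\in(0,1)$.

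(a) For every schedule with lower rate less than $\rho_{\rm f}(E,\gamma)$, there is a system in $\mathcal C(E,\gamma)$ for which no estimator is RGES.

(b) For every $\rho<\rho_{\rm m}(E,\gamma)$, there is a system in $\mathcal C(E,\gamma)$ such that, under every schedule with lower rate at most $\rho$, no estimator achieves $e_t\to0$ along all nominal trajectories.

In both cases, the system can be chosen $C^\infty$, without inputs, and with topological entropy at most $E$.

*Proof.* (a) Let $\sigma(t)=\min_{s\ge1}|K\cap\mathbb I_{[s,s+t)}|$. This sequence is superadditive, so $\sigma(t)/t$ converges to its supremum $\rho_*$. The number $\rho_*$ is at most the lower rate of $K$.

Choose $\rho'\in(\rho_*,\rho_{\rm f}(E,\gamma))$. Then $\rho'<\gamma$ and $I(\rho',\gamma)<E$, so there is a $\gamma'\in(\rho',\gamma)$ with $I(\rho',\gamma')<E$. Since $I$ increases in its first argument, $g\le\gamma'$ on $[0,\rho']$. Put
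$$\delta=(\gamma-\gamma')/3,\qquad\varepsilon=\delta(\rho'-\rho_*).$$
Take the system of Lemma 6, with $N$ so large that $\sigma(N)/N\ge\rho_*-\varepsilon$.

For each $m$, there is an interval $\mathbb I_{[s,s+mN)}$ with $s\ge1$ in which $K$ has density at most $\rho_*$. Let $\rho_0,\dots,\rho_{m-1}$ be the densities in its blocks. The numbers $\rho_i-\rho_*+\varepsilon$ are nonnegative and have mean at most $\varepsilon$. By Markov's inequality, at most a fraction $\delta$ of the blocks have $\rho_i>\rho'$. The mean of the $g(\rho_i)$ is therefore at most $\gamma'+\delta$.

Choose $z_0$ as in Lemma 6(ii). The fraction of times in the interval with $b_t=0$ is at most $\gamma'+2\delta=\gamma-\delta$. By (4),
$$\prod_{j=s}^{s+mN-1}a_j\ge e^{\Lambda\delta mN}.\tag{20}$$

Suppose that some estimator is RGES with constant $C$. Let $x_0=\hat x_0=(z_0,0)$. Without disturbances, the error vanishes, so $\hat x_t=(z_t,0)$ for all $t$. Now apply a single disturbance $w_{s-1}=\omega>0$. No sample changes, because $b_t=0$ at all sampling times $t\ge s$. The estimates are thus unchanged, and RGES gives $\xi_{s+mN}\le C\omega$. Dividing by $\omega$ and letting $\omega\to0$ shows that the product in (20) is at most $C$. This is false for large $m$.

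(b) Choose $\rho'$ and $\gamma'\in(0,\gamma)$ with $\rho<\rho'<\rho_{\rm m}(E,\gamma')$. Take the system of Lemma 6 with $\delta=(\gamma-\gamma')/2$. Let $K$ have lower rate at most $\rho$, and choose $z_0$ as in Lemma 6(ii) with $s=0$.

For infinitely many $m$, the first $m$ block densities $\rho_i$ have mean at most $\rho'$. For such $m$, let $\bar g$ be the mean of the $g(\rho_i)$. By Definition 5 and (19),
$$\rho_{\rm m}(E,\bar g)\le\frac1m\sum_{i<m}\rho_{\rm f}(E,g(\rho_i))\le\rho'<\rho_{\rm m}(E,\gamma').$$
Monotonicity gives $\bar g<\gamma'$. Hence the fraction of times below $mN$ with $b_t=0$ is at most $\gamma-\delta$, and (20) holds with $s=0$.

By Lemma 4(i), the nominal trajectories from $(z_0,1)$ and $(z_0,0)$ do not approach each other. They produce identical samples. Given the same prior, no estimator can converge to both. ∎

## VI. EXAMPLE

Consider (18) with $\lambda=1/2$ and $L=2$. Let $b_t=u_t$ be a known input and $y_t=u_t\xi_t$. This is an idealized pulsatile process. During a pulse ($u_t=1$), the state can be amplified and is visible. Between pulses ($u_t=0$), it decays and the sensor shows nothing. Assumption 2 holds with $V=|\Delta\xi|$ and $c=2$, so $\gamma=1/2$. Table I lists the model-free rate for this value of $\gamma$.

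**Table I. Model-free rate for $\gamma=1/2$ (entropies rounded).**

| $E$ | 0 | 0.036 | 0.075 | 0.164 | 0.274 | 0.423 | $\ge\ln 2$ |
|---|---|---|---|---|---|---|---|
| $\rho_{\rm f}(E,1/2)$ | 0 | 0.05 | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |

Let $\psi:\mathbb T\to[0,1]$ be continuous, with $\psi=0$ on $[0,1/4]$ and $\psi=1$ on $[1/3,11/12]$. Let $\mathcal U$ consist of the inputs $u_t=\psi(\theta+t\omega)$ with $\theta,\omega\in\mathbb T$. The pulses are thus rhythmic, but their phase and period are not known when the schedule is fixed.

The map $(\theta,\omega)\mapsto(\theta+\omega,\omega)$ has zero topological entropy. By Lemma 4(ii), the system has zero entropy as well. Theorems 1 and 2 therefore make MHE RGES at any positive rate, whereas the usual rate condition asks for more than half of all measurements.

The most natural schedules do not achieve this. Suppose that, for some real $\Pi>12$,
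$$K\subseteq\{t:\ (t/\Pi\bmod1)\in[0,1/4]\}.$$
This covers regular sampling with period $\Pi$, the evenly spread schedule $\{\lceil k\Pi\rceil:k\geq0\}$, and periodic bursts that occupy up to a quarter of each period. For the input $u_t=\psi(t/\Pi)$, every sample is zero. The times with $u_t=1$ have lower frequency at least $7/12-1/\Pi>1/2$, and $a_t\ge1/2$ at all other times. By Lemma 4(i), the solutions from $\xi_0=1$ and $\xi_0=0$ do not approach each other, so no estimator converges.

The example also shows that the schedule in Corollary 1 has to be complex. Let $K$ have lower rate less than $1/2$, and suppose that its number of distinct patterns of length $T$ grows subexponentially. Take for $\mathcal U$ the closure of the set of shifts of $u=1-\mathbf 1_K$. The system has zero entropy by Lemma 4(ii), and no estimator converges under $K$ by Lemma 4(i).

## VII. CONCLUSION

We have determined the worst-case sampling rates for robust state estimation of $C^1$ systems on compact invariant sets with exponentially i-IOSS nominal dynamics. For the class $\mathcal C(E,\gamma)$, the critical rate is $\rho_{\rm f}(E,\gamma)$ if one schedule must serve all systems, and its convex envelope $\rho_{\rm m}(E,\gamma)$ if the schedule may depend on the system. The sample-based MHE scheme of [1] works at every larger rate with a suitable schedule, so no other estimator has a lower worst-case critical rate. Both rates vanish at zero entropy.

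These rates are worst-case values over a class, and a particular system may need fewer samples. They concern sampling times that are fixed in advance and guarantees that hold for all trajectories. The horizons and noise gains obtained from the proofs depend on the system and can be very large. Quantitative bounds on them are not provided here.

## REFERENCES

[1] I. Krauss, V. G. Lopez, and M. A. Müller, "Sample-based moving horizon estimation," arXiv preprint, Oct. 2025.

[2] I. Krauss, V. G. Lopez, and M. A. Müller, "Sample-based nonlinear detectability for discrete-time systems," *IEEE Trans. Autom. Control*, 2025.

[3] I. Krauss, V. G. Lopez, and M. A. Müller, "Sample-based observability of linear discrete-time systems," in *Proc. IEEE Conf. Decision and Control*, 2022.

[4] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," *IEEE Trans. Autom. Control*, vol. 68, 2023.

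[5] D. A. Allan, J. B. Rawlings, and A. R. Teel, "Nonlinear detectability and incremental input/output-to-state stability," *SIAM J. Control Optim.*, vol. 59, 2021.

[6] R. M. Jungers, A. Kundu, and W. P. M. H. Heemels, "Observability and controllability analysis of linear systems subject to data losses," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[7] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling," arXiv:1308.6107, 2013.

[8] S. Ammar and J.-C. Vivalda, "On the preservation of observability under sampling," *Syst. Control Lett.*, vol. 52, 2004.

[9] D. Aeyels, "Generic observability of differentiable systems," *SIAM J. Control Optim.*, vol. 19, 1981.

[10] J. Baranowski, "Singular sampling in nonlinear observability: Higher-order minimax laws and timing crossovers," arXiv:2610.15906, 2026.

[11] J. Baranowski, "Beyond observability: Sharp sample bounds for minimax state reconstruction," arXiv:2610.26326, 2026.

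[12] A. Hassibi, S. P. Boyd, and J. P. How, "Control of asynchronous dynamical systems with rate constraints on events," in *Proc. IEEE Conf. Decision and Control*, 1999.

[13] W. Zhang, M. S. Branicky, and S. M. Phillips, "Stability of networked control systems," *IEEE Control Syst. Mag.*, vol. 21, 2001.

[14] A. V. Savkin, "Analysis and synthesis of networked control systems: Topological entropy, observability, robustness and optimal control," *Automatica*, vol. 42, 2006.

[15] A. Matveev and A. Pogromsky, "Observation of nonlinear systems via finite capacity channels: Constructive data rate limits," *Automatica*, vol. 70, 2016.

[16] D. Liberzon and S. Mitra, "Entropy and minimal bit rates for state estimation and model detection," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[17] C. Grillenberger, "Constructions of strictly ergodic systems. I. Given entropy," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 25, 1973.

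[18] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[19] H. Furstenberg, "Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation," *Math. Systems Theory*, vol. 1, 1967.

[20] N. Chandgotia and B. Weiss, "Predictive sets," arXiv:1911.04935, 2019.

[21] R. Bowen, "Entropy for group endomorphisms and homogeneous spaces," *Trans. Amer. Math. Soc.*, vol. 153, 1971.
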